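# Exactly optimal projection methods for two convex sets at a known distance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A,B$ be closed convex subsets of an infinite-dimensional Hilbert space whose distance $\delta$ is attained, and let a starting point $x_0\in A$ lie within distance $R$ of $\operatorname{Fix}P_AP_B$. A deterministic method knows $\delta$ and $R$, evaluates $n\ge 2$ metric projections at arbitrary points and in an arbitrary order, and returns a pair $(a,b)\in A\times B$. We prove that the smallest value of $\|a-b\|$ which it can guarantee is exactly
$$
\inf_{0<\alpha\le \pi/(2n)}\frac{\sqrt{\delta^2+R^2\tan^2\alpha}}{\sin n\alpha}.
$$
If $A$ is a known closed affine subspace of infinite dimension and codimension, and $n/2$ projections onto $B$ are allowed, then $\sin\alpha$ replaces $\tan\alpha$. Both values are attained by averaging alternating reflections in a product space. A version which knows neither $\delta$ nor $R$ gives $\|a-b\|^2\le\delta^2+R^2\tan^2\frac{\pi}{2n}$, and this constant is the best possible for general convex sets. Consequently, knowing $\delta$ reduces the worst-case number of projections by a factor of at most $\pi/2+o(1)$.

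**Key words:** alternating projections, alternating reflections, best approximation pair, oracle complexity

## 1. Introduction

Throughout, $A$ and $B$ are nonempty closed convex subsets of a real Hilbert space $\mathcal H$. We consider the problem
$$
\text{find } z\in A \text{ and } w\in B \text{ with } \|z-w\|=\delta:=d(A,B), \tag{1}
$$
and assume that it has a solution. The metric projection $p=P_Cx$ onto a closed convex set $C$ is the unique point of $C$ with
$$
\langle x-p,\,y-p\rangle\le 0\quad\text{for all } y\in C. \tag{2}
$$
A pair $(z,w)$ solves (1) precisely when $z=P_Aw$ and $w=P_Bz$ (see [BB94, Lemma 2.2]). The first components of the solutions therefore form the set $\operatorname{Fix}P_AP_B$.

Cegielski and Suchocka [CS08] extended the extrapolation of [GPR67] to sets which need not intersect. Their relaxed alternating projection method (RAP-method) is
$$
x_{k+1}=P_A\big(x_k+\lambda_k\sigma_k(P_AP_Bx_k-x_k)\big),\qquad x_0\in A. \tag{3}
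$$
Its distinctive feature is that the step size $\sigma_k$ uses $\delta$, or an upper bound of $\delta$. In one of their planar tests, supplying the exact value reduces the number of iterations from $10000$ to $8$ [CS08, Table 3]. This suggests a question: *what is the best use that any projection method can make of the number $\delta$, and how much can this number be worth?*

We study this question in the worst case. Fix $x_0\in\mathcal H$, $R>0$ and $\delta\ge0$. Let $\mathcal P(R,\delta)$ be the class of pairs $(A,B)$ such that $x_0\in A$, $d(A,B)=\delta$, and $\|z-x_0\|\le R$ for some $z\in\operatorname{Fix}P_AP_B$. A *method* is a deterministic rule which knows $x_0,R,\delta$ and chooses each point to be projected from the earlier answers. For $n\ge2$ we consider two cases.

**(i)** Both sets are unknown. The method evaluates $n$ projections, each onto the set of its choice.

**(ii)** $A$ is a fixed closed affine subspace known to the method, and $n=2N$ is even. The method evaluates $N$ projections onto $B$.

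At the end the method returns a pair $(a,b)$. Its *result* is $\|a-b\|$ if $(a,b)\in A\times B$, and $+\infty$ otherwise. Put $\tau(\alpha)=\tan\alpha$ in case (i), $\tau(\alpha)=\sin\alpha$ in case (ii), and
$$
\rho_n(R,\delta)=\inf_{0<\alpha\le\pi/(2n)}\frac{\sqrt{\delta^2+R^2\tau(\alpha)^2}}{\sin n\alpha}. \tag{4}
$$
Since $\sin n\alpha\le n\sin\alpha$, we have
$$
\rho_n(R,0)=R/n,\qquad \rho_n(R,\delta)^2\ge\delta^2+R^2/n^2. \tag{5}
$$
Our main result, Theorem 9, says that $\rho_n(R,\delta)$ is exactly the best result which can be guaranteed, provided that $\mathcal H$ is infinite-dimensional and, in case (ii), $A$ has infinite dimension and codimension.

The closest earlier bounds known to us come from minimizing $\frac12d(\cdot,B)^2$ over $A$. After $N$ projections onto each set, the quantity $d(a,B)^2-\delta^2$ is at most $R^2/N$ for alternating projections and at most $4R^2/(N+1)^2$ for FISTA [BT09]. Jang, Das Gupta and Ryu improved this to $2R^2/(N+1)^2$ with the method OptISTA, which they proved to be exactly optimal for general composite problems [JDR23]. Problem (1) has more structure, and its optimal constant turns out to be asymptotically smaller by the factor $32/\pi^2\approx 3.24$.

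If $\delta=0$, Halpern's iteration for the product of the two reflections gives $\|a-b\|\le R/N$ by the estimate of [Lie21]. That estimate is optimal for general nonexpansive operators [PR22], but $R/N$ is twice the value in (5). Exact complexity results for linear equations go back to [Nem92]. Chebyshev acceleration of alternating projections and the cost of unknown angles are the subjects of the recent preprints [ZC26] and [EL26].

Several ingredients below are classical. Alternating reflections form the Peaceman–Rachford method [LM79], whose averaged iterates were estimated in [DY16]. Product space reformulations are due to Pierra [Pie84]. The lower bounds use the resisting oracle of [NY83], in the spirit of the exact constructions in [Dro17, JDR23]. What we add is the tilted product space, the weights of the averages, and extremal sets which match them for every $n$, $R$ and $\delta$.

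In Sections 2 and 3 we define the method and estimate its result for general and for affine $A$. In Section 4 we prove its optimality. In Section 5 we show that, for affine $A$, methods whose iterates stay in $A$, such as (3), are asymptotically suboptimal.

## 2. Error bounds for tilted alternating reflections

In this section and the next, $\mathcal H$ may have any dimension. Fix $n\ge2$, $\alpha\in[0,\frac{\pi}{2n}]$ and $\kappa\in(0,1/\cos\alpha]$. Set $C_k=B$, $\kappa_k=1$ for odd $k$, and $C_k=A$, $\kappa_k=\kappa$ for even $k$.

The *tilted alternating reflection method* (TAR-method) starts from $p_{-1}=p_0=x_0\in A$ and $m_{-1}=m_0=0$. For $k=1,\dots,n$ it computes
$$
x_k=p_{k-2}-m_{k-2}-2\,\frac{\kappa_{k-1}}{\kappa_k}\cos\alpha\; m_{k-1},\qquad p_k=P_{C_k}x_k,\qquad m_k=x_k-p_k. \tag{6}
$$
Put $s_j=\sin j\alpha/\sin\alpha$, with $s_j=j$ if $\alpha=0$. With the weights $\omega_k=2\cos((n-k)\alpha)$ for $k<n$ and $\omega_n=1$, the method returns
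$$
a=x_0+\frac{\kappa}{s_n}\sum_{k\text{ even}}\omega_k(p_k-x_0),\qquad
b=x_0+\frac{1}{s_n}\sum_{k\text{ odd}}\omega_k(p_k-x_0), \tag{7}
$$
where $1\le k\le n$ in both sums. The method commutes with translations, so **we take $x_0=0$ from now on**.

**Lemma 1** *We have $a\in A$, $b\in B$ and*
$$
s_n(b-a)=(-1)^n\kappa_nm_n. \tag{8}
$$

**Proof.** The weights are positive, $\omega_n=s_1$, and $\omega_k=s_{n-k+1}-s_{n-k-1}$ for $k<n$. By telescoping, their sum is $s_n$ over the odd indices and $s_{n-1}$ over the even indices. Hence $b\in B$. Further,
$$
s_n\cos\alpha-s_{n-1}=\cos n\alpha\ge0,
$$
so $\kappa s_{n-1}\le s_n$. Thus $a$ is a convex combination of $x_0,p_2,p_4,\dots$, and $a\in A$.

Put $\mu_k=(-1)^k\kappa_km_k$ and $\nu_k=(-1)^{k+1}\kappa_kp_k$. These vectors vanish for $k=-1,0$. Since $x_k=p_k+m_k$, the recurrence (6) reads
$$
\mu_k-2\cos\alpha\,\mu_{k-1}+\mu_{k-2}=\nu_k-\nu_{k-2}.
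$$
Multiply by $s_{n-k+1}$ and sum over $k=1,\dots,n$. Because $s_{j+1}-2\cos\alpha\,s_j+s_{j-1}=0$, $s_0=0$ and $s_1=1$, the left side becomes $\mu_n$. The right side becomes $\sum_k\omega_k\nu_k=s_n(b-a)$. ■

For $z,w\in\mathcal H$ define
$$
Q(z,w)=\kappa^2\sin^2\alpha\,\|z\|^2+\|w-\kappa\cos\alpha\,z\|^2. \tag{9}
$$

**Lemma 2** *Let $\alpha>0$. For all $z\in A$ and $w\in B$,*
$$
\sin^2(n\alpha)\,\|a-b\|^2\le Q(z,w).
$$

**Proof.** Define $L_k:\mathcal H\times\mathcal H\to\mathcal H$ by $L_k(\xi,\eta)=\xi$ for even $k$, and by $L_k(\xi,\eta)=\cos\alpha\,\xi+\sin\alpha\,\eta$ for odd $k$. Then $L_kL_k^*=I$ and $L_kL_{k-1}^*=\cos\alpha\,I$. Put
$$
X_{-1}=X_0=0,\qquad X_k=X_{k-1}-2\kappa_kL_k^*m_k.
$$
We claim that for $k=1,\dots,n$,
$$
L_kX_{k-1}=\kappa_kx_k,\qquad L_kX_k=\kappa_k(p_k-m_k). \tag{10}
$$
The second equality is true for $k=-1,0$. If it is true for $k-2$, then by (6)
$$
L_kX_{k-1}=L_{k-2}X_{k-2}-2\kappa_{k-1}\cos\alpha\,m_{k-1}=\kappa_kx_k,
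$$
and so $L_kX_k=\kappa_k(x_k-2m_k)=\kappa_k(p_k-m_k)$. This proves (10).

Let $u_k=z$ for even $k$ and $u_k=w$ for odd $k$. The point
$$
Z=\Big(\kappa z,\ \frac{w-\kappa\cos\alpha\,z}{\sin\alpha}\Big)
$$
satisfies $L_kZ=\kappa_ku_k$ and $\sin^2\alpha\,\|Z\|^2=Q(z,w)$. By (10) and (2),
$$
\begin{aligned}
\|X_k-Z\|^2-\|X_{k-1}-Z\|^2&=-4\kappa_k^2\langle m_k,x_k-u_k\rangle+4\kappa_k^2\|m_k\|^2\\
&=4\kappa_k^2\langle x_k-p_k,u_k-p_k\rangle\le0.
\end{aligned}
$$
Since $u_n\in C_n$ and $\|L_n\|=1$, we obtain
$$
\kappa_n\|m_n\|\le\kappa_n\|x_n-u_n\|=\|L_n(X_{n-1}-Z)\|\le\|Z\|.
$$
Multiply by $\sin\alpha$ and apply (8). ■

**Remark 3** The proof explains the name of the method. The cylinders $L_0^{-1}(\kappa A)$ and $L_1^{-1}(B)$ are tilted against each other by the angle $\alpha>0$, and they intersect even if $A$ and $B$ do not. The points $X_k$ are obtained by reflecting alternately in these cylinders. They are Fejér monotone with respect to the intersection.

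**Theorem 4** *Let $(A,B)\in\mathcal P(R,\delta)$, $\alpha\in(0,\frac{\pi}{2n}]$ and $\kappa=1/\cos\alpha$. Then the TAR-method returns $(a,b)\in A\times B$ with*
$$
\|a-b\|\le\frac{\sqrt{\delta^2+R^2\tan^2\alpha}}{\sin n\alpha}.
$$

**Proof.** For this $\kappa$,
$$
Q(z,w)=\|w-z\|^2+\tan^2\alpha\,\|z\|^2. \tag{11}
$$
Apply Lemmas 1 and 2 with a solution $(z,w)$ of (1) such that $\|z\|\le R$. ■

For $\alpha=0$ we compare the iterates with an orbit which drifts along the gap vector, a device used in [BCL04].

**Lemma 5** *Let $\alpha=0$ and $\kappa=1$, let $(z,w)$ solve (1), and put $v=w-z$. Then $\|b-a-v\|\le\|z\|/n$.*

**Proof.** Induction in (6) gives $x_1=x_0$ and $x_{k+1}=(2P_{C_k}-I)x_k$. Let $x_k^*,m_k^*$ be generated in the same way from the starting point $z$. By (2), $P_A(z+tv)=z$ and $P_B(w-tv)=w$ for $t\ge0$. Hence $x_k^*=w-kv$ for odd $k$, $x_k^*=z+kv$ for even $k$, and $m_k^*=(-1)^kkv$.

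The operators $2P_{C_k}-I$ and $I-P_{C_k}$ are nonexpansive. By (8),
$$
n\|b-a-v\|=\|m_n-m_n^*\|\le\|x_n-x_n^*\|\le\|z\|.\qquad■
$$

## 3. The error bound for closed and affine $A$

If $A$ is affine, the gap vector is orthogonal to it. A different value of $\kappa$ takes advantage of this.

**Corollary 6** *Let $(A,B)\in\mathcal P(R,\delta)$, where $A$ is a closed affine subspace. Let $n=2N$, $\alpha\in(0,\frac{\pi}{2n}]$ and $\kappa=\cos\alpha$. Then the TAR-method uses $N$ projections onto $B$ and returns $(a,b)\in A\times B$ with*
$$
\|a-b\|\le\frac{\sqrt{\delta^2+R^2\sin^2\alpha}}{\sin n\alpha}.
$$

**Proof.** For $\kappa=\cos\alpha$ and any $z,w$ with $\langle w-z,z\rangle=0$,
$$
Q(z,w)=\cos^2\alpha\sin^2\alpha\,\|z\|^2+\|w-z+\sin^2\alpha\,z\|^2=\|w-z\|^2+\sin^2\alpha\,\|z\|^2. \tag{12}
$$
As $x_0=0$, the set $A$ is a linear subspace. A solution of (1) has $z=P_Aw$, so (12) applies to it. Now use Lemmas 1 and 2. ■

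## 4. Optimality of the TAR-method

We treat the two cases together, with $\kappa=1/\cos\alpha$ in case (i) and $\kappa=\cos\alpha$ in case (ii). The extremal sets will be built from truncations of two vectors $z$ and $w$, which we construct first.

**Lemma 7** *Let $R'>0$ and $\delta\ge0$. There exist $c,z,w\in\mathbb R^n$ with all $c_k>0$, a number $\gamma>0$ and numbers $\theta_1\ge\dots\ge\theta_n\ge0$ such that, for $k=1,\dots,n$:*

*(a) $\sum_{i\le k}c_iz_i\ge0$, with equality for even $k$;*

*(b) $\sum_{i\le k}c_iw_i\le\gamma$, with equality for odd $k$;*

*(c) $w_k-z_k=\theta_kc_k$, and in case (ii) $\theta_{2i-1}=\theta_{2i}$ for $i=1,\dots,N$;*

*(d) $\|z\|=R'$, $\|w-z\|=\delta$ and $\gamma/\|c\|\ge\rho_n(R',\delta)$.*

**Proof.** Let $\alpha\in[0,\frac{\pi}{2n})$ and $\varphi_k=(n-k)\alpha$. Among the two numbers $k-1,k$, denote the even one by $k'$ and the odd one by $k''$. Define
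$$
c_k=(\cos\varphi_{k-1}\cos\varphi_k)^{-1/2},\qquad \gamma=\frac{\kappa}{\cos n\alpha},
$$
$$
z_k=(-1)^{k+1}c_k\cos\varphi_{k'},\qquad w_k=(-1)^{k+1}\kappa\,c_k\cos\varphi_{k''}.
$$

We have $c_kz_k=(-1)^{k+1}/\cos\varphi_{k''}$. The terms with indices $2i-1$ and $2i$ cancel, and the first of them is positive. This gives (a).

Likewise $c_kw_k=(-1)^{k+1}\kappa/\cos\varphi_{k'}$. Here $c_1w_1=\gamma$, the terms with indices $2i$ and $2i+1$ cancel, and the terms with even indices are negative. This gives (b).

Since $\varphi_{k'}-\varphi_{k''}=(-1)^{k+1}\alpha$, the addition formula yields
$$
w_k-\kappa\cos\alpha\,z_k=\kappa\,c_k\sin\alpha\sin\varphi_{k'},\qquad
\frac{\cos\alpha}{\kappa}\,w_k-z_k=c_k\sin\alpha\sin\varphi_{k''}. \tag{13}
$$
Thus (c) holds with $\theta_k=\tan\alpha\sin\varphi_{k'}$ in case (i), and with $\theta_k=\sin\alpha\sin\varphi_{k''}$ in case (ii). Both sequences are nonnegative and nonincreasing.

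It remains to arrange (d). In case (ii), properties (a) and (c) imply $\langle w-z,z\rangle=0$. By (11), (12) and the first equality in (13), we therefore have in both cases
$$
\|w-z\|^2+\tau(\alpha)^2\|z\|^2=Q(z,w)=\kappa^2\sin^2\alpha\,\|c\|^2.
$$
Moreover, $c_k^2\sin\alpha=\tan\varphi_{k-1}-\tan\varphi_k$, so that $\|c\|^2\sin\alpha=\tan n\alpha$. For $\alpha>0$ it follows that
$$
\frac{\gamma}{\|c\|}=\frac{\kappa\sin\alpha\,\|c\|}{\sin n\alpha}
=\frac{\sqrt{\|w-z\|^2+\tau(\alpha)^2\|z\|^2}}{\sin n\alpha}\ge\rho_n(\|z\|,\|w-z\|).
$$
For $\alpha=0$ we have $w=z$ and $\gamma/\|c\|=n^{-1/2}=\|z\|/n=\rho_n(\|z\|,0)$.

The ratio $\|w-z\|/\|z\|$ is continuous in $\alpha$ and vanishes at $\alpha=0$. As $\alpha\uparrow\frac{\pi}{2n}$, we have $\cos\varphi_0\to0$, while the other numbers $\cos\varphi_k$ stay away from zero. Hence $z$ stays bounded and $w_1\to\infty$, so the ratio tends to infinity. Choose $\alpha$ for which it equals $\delta/R'$. Since $\rho_n$ is positively homogeneous, multiplying $z,w,\gamma$ and all $\theta_k$ by $R'/\|z\|$ gives (d) and preserves (a)–(c). ■

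**Lemma 8** *Let $\mathcal H$ be infinite-dimensional and, in case (ii), let $A$ have infinite dimension and codimension. Let $0<R'<R$. For every method there is a problem in $\mathcal P(R,\delta)$ on which its result is at least $\rho_n(R',\delta)$.*

**Proof.** Take the data of Lemma 7 and add the coordinates $z_{n+1}=w_{n+1}=\sqrt{R^2-R'^2}>0$. For an orthonormal system $e_1,\dots,e_{n+1}$, to be chosen below, put
$$
z^k=\sum_{i\le k}z_ie_i,\qquad w^k=\sum_{i\le k}w_ie_i.
$$
We now write $z=z^{n+1}$, $w=w^{n+1}$ and $c=\sum_{i\le n}c_ie_i$. Then $\|z\|=R$ and $\|w-z\|=\delta$. For $1\le k\le n$ let
$$
A_k=\operatorname{conv}\{z^j: 0\le j\le k,\ j\text{ even}\},\qquad
B_k=\operatorname{conv}\{w^j: 1\le j\le k,\ j\text{ odd}\}.
$$
These two sets depend only on $e_1,\dots,e_k$. Put $B=\operatorname{conv}(B_n\cup\{w\})$.

*Case (i).* Put $A=\operatorname{conv}(A_n\cup\{z\})$, so that $x_0=z^0\in A$. Let $\theta_{n+1}=0$. For even $k\le n$, summation by parts together with (a) and (c) gives
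$$
\langle w-z,z-z^k\rangle=\sum_{j=k+1}^n(\theta_j-\theta_{j+1})\sum_{i=k+1}^jc_iz_i\ge0.
$$
For odd $k\le n$, properties (b) and (c) give in the same way
$$
\langle w-z,w-w^k\rangle=\sum_{j=k+1}^n(\theta_j-\theta_{j+1})\sum_{i=k+1}^jc_iw_i\le0.
$$
By (2), $z=P_Aw$ and $w=P_Bz$. Hence $(A,B)\in\mathcal P(R,\delta)$.

Next we show that, for $1\le k\le n$,
$$
y\perp e_k,\dots,e_{n+1}\quad\Longrightarrow\quad P_Ay=P_{A_k}y\ \text{ and }\ P_By=P_{B_k}y. \tag{14}
$$
Let $j$ be the even one of $k-1,k$, and let $\Pi$ be the orthogonal projection onto $\{e_{j+1},\dots,e_{n+1}\}^\perp$. Then $\Pi y=y$ and $\Pi(A)=A_k\subset A$. Since $\|y-\Pi P_Ay\|\le\|y-P_Ay\|$, uniqueness of the nearest point gives $P_Ay=\Pi P_Ay\in A_k$. For $B$, use the odd one of $k-1,k$. This proves (14).

Now run the method. When it presents its $k$-th point $y_k$, choose a unit vector $e_k$ orthogonal to $y_1,\dots,y_k$ and to $e_1,\dots,e_{k-1}$. Answer with $P_{A_k}y_k$ or $P_{B_k}y_k$, according to the set requested. When the method returns $(a,b)$, choose a unit vector $e_{n+1}$ orthogonal to $a$, $b$ and all the previous $y_k$ and $e_k$.

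By (14), all the answers were correct for the resulting pair $(A,B)$. Suppose that $(a,b)\in A\times B$, as otherwise the result is $+\infty$. Since $a,b\perp e_{n+1}$ and $z_{n+1}=w_{n+1}>0$, we have $a\in A_n$ and $b\in B_n$. Properties (a) and (b) give $\langle c,a\rangle=0$ and $\langle c,b\rangle=\gamma$. Therefore
$$
\|a-b\|\ge\gamma/\|c\|\ge\rho_n(R',\delta). \tag{15}
$$

*Case (ii).* Now $A$ is the given linear subspace. When the method presents its $i$-th point $y_i$, choose unit vectors $f_i\in A$ and $g_i\in A^\perp$ orthogonal to $y_1,\dots,y_i$ and to all earlier $f_j,g_j$. Choose an orthonormal basis $e_{2i-1},e_{2i}$ of $\operatorname{span}\{f_i,g_i\}$ such that $c_{2i-1}e_{2i-1}+c_{2i}e_{2i}$ is a multiple of $g_i$. By (a), the vector $z_{2i-1}e_{2i-1}+z_{2i}e_{2i}$ is then a multiple of $f_i$. Answer with $P_{B_{2i-1}}y_i$. At the end choose a unit vector $e_{n+1}\in A$ orthogonal to $b$ and to all the previous $y_i$ and $e_k$.

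By construction $z\in A$ and $c\perp A$, and (c) gives $w-z\perp A$. Hence $z=P_Aw$. The proofs of $w=P_Bz$ and of (14) for $B$ are unchanged. So $(A,B)\in\mathcal P(R,\delta)$ and the answers were correct. If $(a,b)\in A\times B$, then $\langle c,a\rangle=0$ and $b\in B_n$, and (15) holds again. ■

**Theorem 9** *Let $n\ge2$, $R>0$ and $\delta\ge0$. Let $\mathcal H$ be infinite-dimensional and, in case (ii), let $A$ have infinite dimension and codimension. In both cases (i) and (ii), the minimum over all deterministic methods of the supremum of the result over $\mathcal P(R,\delta)$ equals $\rho_n(R,\delta)$. It is attained by the TAR-method, with $\alpha=0$ if $\delta=0$, and with a minimizer $\alpha$ in (4) if $\delta>0$.*

**Proof.** If $\delta>0$, the quotient in (4) is continuous and tends to infinity as $\alpha\downarrow0$, so a minimizer exists. The upper bound then follows from Theorem 4 and Corollary 6. If $\delta=0$, it follows from Lemmas 1 and 5.

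By Lemma 8, the supremum for any method is at least $\rho_n(R',\delta)\ge\frac{R'}{R}\rho_n(R,\delta)$ for every $R'\in(0,R)$. Let $R'\uparrow R$. ■

The two extreme values of $\alpha$ depend on neither $\delta$ nor $R$. They give a bound on what the knowledge of $\delta$ can be worth.

**Corollary 10** *Under the assumptions of Theorem 9, the following statements hold on $\mathcal P(R,\delta)$.*

*(a) The TAR-method with $\alpha=0$ gives $\|a-b\|\le\delta+R/n$.*

*(b) The TAR-method with $\alpha=\frac{\pi}{2n}$ gives $\|a-b\|^2\le\delta^2+R^2\tau(\frac{\pi}{2n})^2$.*

*(c) As bounds valid for all $\delta\ge0$, neither (a) nor (b) admits a smaller coefficient of $R$ or $R^2$, respectively, even for methods which know $\delta$ and $R$.*

*(d) Let $n'\ge\frac\pi2\sqrt{n^2+1}$ be an integer, even in case (ii). The method in (b), run with $n'$ in place of $n$, gives $\|a-b\|\le\rho_n(R,\delta)$ for all $R$ and $\delta$ simultaneously.*

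**Proof.** Parts (a) and (b) follow from Lemma 5, Theorem 4 and Corollary 6. The bound in (a) is optimal for $\delta=0$ by Theorem 9. For $\delta>0$, let $\alpha_\delta$ be a minimizer in (4). Then
$$
\rho_n(R,\delta)^2-\delta^2=\delta^2\cot^2(n\alpha_\delta)+\frac{R^2\tau(\alpha_\delta)^2}{\sin^2(n\alpha_\delta)}\le R^2\tau\Big(\frac{\pi}{2n}\Big)^2.
$$
As $\delta\to\infty$, this forces $\alpha_\delta\to\frac{\pi}{2n}$, and so the left side tends to $R^2\tau(\frac{\pi}{2n})^2$. Together with Theorem 9, this proves (c).

In (d) we have $\frac{\pi}{2n'}\le(n^2+1)^{-1/2}\le\arctan\frac1n$. Hence $\tau(\frac{\pi}{2n'})\le\frac1n$, and the claim follows from (b) and (5). ■

**Remark 11** Suppose, as in [CS08], that only an upper bound $\tilde\delta$ of the distance is known. The best guarantee is then $\rho_n(R,\tilde\delta)$, because our upper bounds increase with $\delta$ and the value $\delta=\tilde\delta$ is possible.

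In case (i), the proof of Lemma 8 needs only $\dim\mathcal H\ge2n+3$. It does not apply to the planar tests of [CS08], so there is no conflict with the much larger gains observed there.

Corollary 10(d) bounds the advantage of knowing $\delta$ from above. We do not decide whether a single method ignorant of $\delta$ can attain $\rho_n(R,\delta)$ for all $\delta$ with no additional projections.

## 5. Comparison with methods whose iterates stay in $A$

The RAP-method applies $P_B$ only to points of $A$, whatever its step sizes are. For affine $A$, the same is true of FISTA and OptISTA. The TAR-method leaves $A$, and the next result shows that this is necessary for the optimal constants. The construction adapts the chains of affine functions used in lower bounds for proximal methods (cf. [JDR23]). For $r>\delta$ put
$$
J(r)=\int_r^\infty\frac{ds}{s(s-\delta)^2},\qquad\text{and let}\qquad K_N=(N+1)\sum_{k=1}^N\frac{k+1}{k}.
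$$
Note that $K_N/N^2\to1$.

**Theorem 12** *In case (ii), let $A$ have infinite dimension and codimension, and consider a method which applies $P_B$ only to points of $A$. If $r>\delta$ and $R^2J(r)>K_N$, then its result is at least $r$ on some problem in $\mathcal P(R,\delta)$.*

**Proof.** Put $h=J(r)/(N+1)$ and define $r_0>\dots>r_N=r$ by $J(r_k)=(k+1)h$. For $k=1,\dots,N$ let $\gamma_k=\sqrt{(r_{k-1}-r_k)/r_k}$. Then
$$
h=\int_{r_k}^{r_{k-1}}\frac{ds}{s(s-\delta)^2}\le\frac{\gamma_k^2}{(r_k-\delta)(r_{k-1}-\delta)}.
$$
The function
$$
(s-\delta)J(s)=\int_1^\infty\frac{dt}{t^2(\delta+(s-\delta)t)} \tag{16}
$$
is decreasing in $s$, so $(r_{k-1}-\delta)/(r_k-\delta)\le(k+1)/k$. Consequently,
$$
\sum_{k=1}^N\frac{(r_{k-1}-\delta)^2}{\gamma_k^2}\le\frac1h\sum_{k=1}^N\frac{k+1}{k}=\frac{K_N}{J(r)}<R^2.
$$
Choose $\gamma_{N+1}>0$ so large that the sum on the left, extended to $k=N+1$, is still at most $R^2$.

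For a unit vector $g\in A^\perp$ and orthonormal vectors $e_1,\dots,e_{N+1}\in A$, put
$$
B=\{y+sg:\ y\in A,\ s\ge\delta,\ \ s+\gamma_j\langle y,e_j\rangle\ge r_{j-1}\ \text{ for } j=1,\dots,N+1\}.
$$
The point $z=\sum_j\gamma_j^{-1}(r_{j-1}-\delta)e_j$ satisfies $\|z\|\le R$ and $z+\delta g\in B$. Hence $(A,B)\in\mathcal P(R,\delta)$.

For $1\le k\le N$, let $D_k$ be defined like $B$, but with $j\le k$ only. Let $x\in A$ be orthogonal to $e_k,\dots,e_{N+1}$, and write $P_{D_k}x=y+sg$. The Karush–Kuhn–Tucker conditions give multipliers $t_0,\dots,t_k\ge0$ with
$$
y=x+\sum_{j=1}^kt_j\gamma_je_j,\qquad s=\sum_{j=0}^kt_j.
$$
Thus $\langle y,e_k\rangle\le\gamma_ks$, and the $k$-th constraint yields $s\ge r_{k-1}/(1+\gamma_k^2)=r_k$. Since $y\perp e_j$ for $j>k$, all the later constraints hold as well. So $P_Bx=P_{D_k}x$.

As in Lemma 8, choose $e_k\in A$ orthogonal to the first $k$ points presented and to the earlier $e_j$, and answer with the projection onto $D_k$. Finally choose $e_{N+1}\in A$ orthogonal to all these vectors and to the returned point $b$. If $a\in A$ and $b=y+sg\in B$, the last constraint gives $\|a-b\|\ge s\ge r$. ■

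For $\delta=0$ we have $J(r)=1/(2r^2)$. Hence no such method can guarantee less than $R/\sqrt{2K_N}$. If $r^2-\delta^2=\varepsilon$ is fixed and $\delta\to\infty$, then (16) gives $J(r)\to2/\varepsilon$. Hence no such method can guarantee $\|a-b\|^2-\delta^2\le\varepsilon$ for all $\delta$ with $\varepsilon<2R^2/K_N$.

Table 1 collects the leading terms of these bounds. Its last row is optimal for general and for affine $A$, by Theorem 9 and Corollary 10.

**Table 1:** Worst-case bounds after $N$ projections onto each set, as $N\to\infty$

| Method | $\lVert a-b\rVert$ for $\delta=0$ | $\lVert a-b\rVert^2-\delta^2$, uniformly in $\delta$ |
|---|---|---|
| FISTA [BT09] | $2R/N$ | $4R^2/N^2$ |
| OptISTA [JDR23] | $\sqrt2\,R/N$ | $2R^2/N^2$ |
| Halpern iteration [Lie21] | $R/N$ | – |
| Lower bound for iterates in an affine $A$ | $R/(\sqrt2\,N)$ | $2R^2/N^2$ |
| TAR-method, with $\alpha=0$ and $\alpha=\frac{\pi}{4N}$, respectively | $R/(2N)$ | $\pi^2R^2/(16N^2)$ |
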